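\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\EP}{\textnormal{\textsc{expanding pledges}}}
\newcommand{\PV}{\textnormal{\textsc{plurality veto}}}

\title{Proportional Clustering, the $q$-Core, and the Factor $2+\sqrt5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kellerhals and Peters proved that rankings suffice to find a
$(2+\sqrt5)$-proportional clustering. For the more general $q$-core, where
agents care about their $q$-th closest center, they obtained
$4+\sqrt{13}\approx7.61$. We show that $2+\sqrt5\approx4.24$ is attainable for
every given $q$, in polynomial time and with the Droop quota, and that this is
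optimal for every odd $q$. With known distances, the same algorithm attains
$1+\sqrt2$. We also determine the optimal ordinal factor when there are exactly
$q$ centers, and show that the Expanding Approvals Rule attains the factor $5$
for all $q$ at once.
\end{abstract}

\section{Introduction}

This note is about how well rankings can replace distances in proportional
clustering \citep{CFLM19}. A choice of $k$ centers is $\alpha$-proportional if
no group that is large enough to deserve a center can name one that is more than
$\alpha$ times closer to each of its members. \citet{KP26} proved that the
factor $2+\sqrt5$ can be guaranteed when the agents only rank the candidates,
which matches a lower bound of \citet{KKK24}. That theorem treats agents who
need one nearby center and groups that propose one alternative. The $q$-core of
\citet{EM25} lifts both restrictions: an agent's cost is the distance to their
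$q$-th closest center, and a group may propose as many centers as its size
justifies. For this notion, the guarantee of \citet{KP26} is $4+\sqrt{13}$.

We show that the passage from $q=1$ to arbitrary $q$ costs nothing. For every
given $q$, a polynomial-time rule finds an outcome in the
$(2+\sqrt5)$-approximate $q$-core from rankings alone
(Theorem~\ref{thm:main}), and no smaller factor is possible for any odd $q$
(Theorem~\ref{thm:lower}). When it is given the distances, the rule attains
$1+\sqrt2$, where the previous bound was $5$ (Theorem~\ref{thm:cardinal}). For
$k=q$ we find the exact ordinal factor, which is below $2+\sqrt5$ for $q\ge2$
and tends to $3$ (Theorem~\ref{thm:veto}). These outcomes depend on $q$. If a
single outcome has to serve all $q$, we lower the ordinal bound from
$4+\sqrt{13}$ to $5$ (Theorem~\ref{thm:ear}).

\section{Proportional Clustering and the \texorpdfstring{$q$}{q}-Core}

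We begin with the model and the known bounds. We then isolate a property of
rankings that implies the factor $2+\sqrt5$.

\subsection{The \texorpdfstring{$q$}{q}-core}

A set $N$ of $n$ agents and a set $C$ of $m$ candidates lie in a (pseudo)metric
space with distance $d$. An \emph{outcome} is a set $W\subseteq C$ of $k\le m$
candidates. For $S\subseteq C$ and $r\le|S|$, let $d^r(i,S)$ be the distance
from $i$ to their $r$-th closest member of $S$. The triangle inequality gives
\begin{equation}\label{eq:lip}
 d^r(j,S)\le d(i,j)+d^r(i,S)\qquad\text{for all }i,j\in N.
\end{equation}
Each agent $i$ ranks the candidates by nondecreasing distance, with ties broken
arbitrarily, and $\rank(i,c)$ is the position of $c$ in this ranking. An
\emph{ordinal} rule sees the rankings but not $d$.

Throughout, $q\in\{1,\dots,k\}$, and the \emph{quota} $\ell$ is a rational
number with $\ell>\frac n{k+1}$. This covers the Hare quota $\frac nk$ and the
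Droop quota $\lfloor\frac n{k+1}\rfloor+1$.

\begin{definition}[\citealp{EM25,KP26}]
A \emph{deviation} is a pair $N'\subseteq N$, $C'\subseteq C$ with $|C'|\ge q$
and $|N'|\ge\ell|C'|$. It \emph{$\alpha$-blocks} an outcome $W$ if
\[
 \alpha\cdot d^q(i,C')<d^q(i,W)\qquad\text{for all }i\in N'.
\]
An outcome is in the \emph{$\alpha$-approximate $\ell$-quota $q$-core} if no
deviation $\alpha$-blocks it.
\end{definition}

We use the same notation for every deviation $(N',C')$. For $i\in N'$, let $T_i$
consist of the $q$ members of $C'$ that $i$ ranks best, and put
\[
 \rho_i=d^q(i,C'),\qquad r_i=\max_{c\in T_i}\rank(i,c),\qquad
 N_c=\{i\in N':c\in T_i\}.
\]
Then $d^{r_i}(i,C)=\rho_i$. Two agents $i,j\in N'$, possibly equal, are
\emph{neighbors} if $T_i\cap T_j\ne\emptyset$. Passing through a common
candidate shows that
\begin{equation}\label{eq:nbr}
 d(i,j)\le\rho_i+\rho_j\qquad\text{for all neighbors }i,j.
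\end{equation}
For $q=1$, the sets $N_c$ partition $N'$, so one of them has size at least
$\ell$. Hence it is enough to consider $|C'|=1$, and the definition becomes
$\alpha$-approximate $\ell$-proportionality.

\subsection{Known bounds}

With known distances and $q=1$, \citet{CFLM19} obtained the factor $1+\sqrt2$.
For arbitrary candidate sets this is still the best published bound.
\citet{CDO26a} proved a lower bound of $2.1508$, and \citet{CDO26b} showed that
the optimal factor is $2$ if every agent is a candidate. For general $q$,
\citet{KP24} obtained the factor $5$, as well as roughly $3.56$ in the sortition
setting $N=C$ of \citet{EM25}.

With rankings only and $q=1$, \citet{KKK24} proved the bounds $2+\sqrt5$ from
below and $\frac{5+\sqrt{41}}2$ from above. \citet{KP26} closed this gap using
the axiom rank-JR, and derived their bound for the $q$-core from the stronger
axiom rank-PJR. Both axioms go back to \citet{BP23}. Table~\ref{tab} compares
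these bounds with ours.

\begin{table}[tb]
\centering
\begin{tabular}{@{}lccl@{}}
\toprule
 & Known, $q=1$ & Known, any $q$ & This note\\
\midrule
Rankings, given $q$ & $2+\sqrt5\,^{a}$ & $4+\sqrt{13}\,^{a}$
 & $2+\sqrt5$, optimal for odd $q$\\
Rankings, $k=q$ & $2+\sqrt5\,^{a}$ & $4+\sqrt{13}\,^{a}$
 & $\alpha_{q+1}$, optimal\\
Rankings, all $q$ at once & -- & $4+\sqrt{13}\,^{a}$ & $5$\\
Distances, given $q$ & $1+\sqrt2\,^{b}$ & $5\,^{c}$ & $1+\sqrt2$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for the $q$-core in general metric spaces, due to
($a$)~\citet{KP26}, ($b$)~\citet{CFLM19}, and ($c$)~\citet{KP24}. The bounds in
the middle column hold for all $q$ at once. The numbers $\alpha_L$ are defined
in~\eqref{eq:alpha}.}
\label{tab}
\end{table}

\subsection{Connecting rankings and the \texorpdfstring{$q$}{q}-core}

Rank-PJR promises $q$ centers to a group as a whole, and each of them may be
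close to a different member. This cannot give a factor below $5$ (see
Appendix~\ref{app}). We ask instead for one member who has all $q$ centers.

\begin{definition}
An outcome $W$ satisfies \emph{$(\ell,q)$-rank-JR} if every deviation has
neighbors $i,j$ such that at least $q$ centers $w\in W$ satisfy
$\rank(j,w)\le r_i$.
\end{definition}

For $q=1$ it is again enough to consider $|C'|=1$, and we recover
$\ell$-rank-JR: if at least $\ell$ agents have a common candidate among their
top $r$, then one of them has a center among their top $r$. Thus the next
statement contains Theorem~5 of \citet{KP26}, and its proof is their two-agent
estimate.

\begin{theorem}\label{thm:axiom}
Every outcome satisfying $(\ell,q)$-rank-JR is in the $(2+\sqrt5)$-approximate
$\ell$-quota $q$-core.
\end{theorem}
\begin{proof}
Let $\alpha=2+\sqrt5$ and suppose that a deviation $\alpha$-blocks such an
outcome $W$. Take neighbors $i,j$ as in the definition. By \eqref{eq:lip} and
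\eqref{eq:nbr},
\begin{align*}
 d^q(j,W)&\le d^{r_i}(j,C)\le d(i,j)+\rho_i\le2\rho_i+\rho_j,\\
 d^q(i,W)&\le d(i,j)+d^q(j,W)\le3\rho_i+2\rho_j.
\end{align*}
Therefore $(\alpha-1)\rho_j<2\rho_i$ and $(\alpha-3)\rho_i<2\rho_j$. In
particular $\rho_i,\rho_j>0$, and multiplying gives $(\alpha-1)(\alpha-3)<4$.
But $(\sqrt5+1)(\sqrt5-1)=4$.
\end{proof}

\section{Expanding Pledges}

The main task is to show that $(\ell,q)$-rank-JR can always be satisfied. As in
the Expanding Approvals Rule (EAR) of \citet{AL20}, each agent has a budget of
$1$, a center costs $\ell$, and the agents approve more candidates from round to
round. To treat rankings and distances together, we allow arbitrary nested
approval sets $A_i(1)\subseteq\dots\subseteq A_i(R)\subseteq C$.

The rule \EP{} maintains a set $W$, initially empty, and a \emph{pledge}
$p_i(c)$ for each agent and candidate, initially $0$. Pledges to members of $W$
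count as paid. At any moment of round $r$, let
\[
 b_i=1-\sum_{w\in W}p_i(w)\qquad\text{and}\qquad s_i=q-|W\cap A_i(r)|
\]
be the remaining budget of $i$ and the number of centers that $i$ still lacks.
Agent $i$ is \emph{active} if $s_i\ge1$. Each round $r=1,\dots,R$ repeats the
following steps.
\begin{enumerate}
\item For every inactive agent $i$ and every $c\notin W$, set $p_i(c)=0$.
\item Choose an active agent $i$ and a candidate $c\in A_i(r)\setminus W$ with
 $p_i(c)<b_i/s_i$. If there is no such pair, end the round.
\item Raise $p_i(c)$ until $p_i(c)=b_i/s_i$ or $\sum_{h\in N}p_h(c)=\ell$,
 whichever happens first. If the sum has reached $\ell$, add $c$ to $W$.
\end{enumerate}
After round $R$, arbitrary candidates are added until $|W|=k$.

For $R=1$, the guarantee below is a single level of full justified
representation \citep{PPS21}. That axiom admits polynomial-time budget rules,
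such as Teh's Residual-Budget Greedy (see \citealp{NT26}), and we claim no
novelty for spreading the remaining budget over the missing centers. The final
double counting is the usual argument with personalized prices
\citep[cf.][]{PPSS21}. The difficulty here is that the members of a deviation
reach their sets $T_i$ in different rounds. We handle it by never lowering the
pledge of an active agent, even when later supporters could share the cost. This
allows us to add up pledges from different rounds.

\begin{lemma}\label{lem:pledge}
\EP{} runs in polynomial time and adds at most $k$ candidates in Step~3.
Moreover, the following hold at the end of every round $r$.
\begin{enumerate}
\item[(a)] Every candidate $c$ has $\sum_{h\in N}p_h(c)\le\ell$, with strict
 inequality if $c\notin W$.
\item[(b)] If $i$ is active and $T\subseteq A_i(r)$ has size $q$, then
 $\sum_{c\in T}p_i(c)\ge1$.
\end{enumerate}
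\end{lemma}
\begin{proof}
Part (a) is immediate from Step~3. It is also immediate that $p_i(c)=0$ for
$c\notin A_i(r)$, that the pledges to a member of $W$ sum to $\ell$ and no longer
change, and that an inactive agent stays inactive.

We claim that $b_i\ge0$ at all times and that, as long as $i$ is active,
\begin{equation}\label{eq:cap}
 p_i(c)\le b_i/s_i\qquad\text{for all }c\in C,\text{ including }c\in W.
\end{equation}
Both hold initially and are preserved when a pledge is raised. Let $i$ be active
and let $\lambda=b_i/s_i$. Starting a new round leaves $b_i$ unchanged and does
not increase $s_i$. Adding a candidate outside $A_i(r)$ to $W$ changes neither
number. Adding $c\in A_i(r)$ lowers $s_i$ by one and leaves the budget
$b_i-p_i(c)\ge(s_i-1)\lambda\ge0$. In each case, the budget stays nonnegative,
and if $i$ stays active, the new quotient is at least $\lambda$. Once $i$ is
inactive, Step~1 ensures that $b_i$ does not change again. This proves the
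claim. Consequently $\ell|W|=\sum_{i\in N}(1-b_i)\le n<(k+1)\ell$ during all
rounds, so $|W|\le k$.

For (b), let $\lambda=b_i/s_i$ at the end of the round. By Step~2 and
\eqref{eq:cap}, the difference $\lambda-p_i(c)$ is zero on $A_i(r)\setminus W$
and nonnegative on $A_i(r)\cap W$. Hence
\[
 q\lambda-\sum_{c\in T}p_i(c)
 \le\sum_{w\in A_i(r)\cap W}\bigl(\lambda-p_i(w)\bigr)
 =(q-s_i)\lambda-(1-b_i)=q\lambda-1.
\]

For the running time, divide the run into at most $R+k$ phases in which $r$ and
$W$ are constant. Within a phase, all quotients $b_i/s_i$ are constant, so each
pair $(i,c)$ is chosen at most once. If $D$ is a common denominator of $\ell$
and all pledges at the start of a phase, then $D\cdot q!$ is one throughout the
phase. Thus all numbers have polynomially many bits.
\end{proof}

\begin{theorem}\label{thm:pledge}
Let $W$ be returned by \EP{} and let $(N',C')$ be a deviation. For each
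$i\in N'$, let $t_i$ be a round with $T_i\subseteq A_i(t_i)$. Then there are
neighbors $i,j$ with $|W\cap A_j(t_i)|\ge q$.
\end{theorem}
\begin{proof}
Suppose not. For $c\in C'$ with $N_c\neq\emptyset$, let
$t(c)=\max_{i\in N_c}t_i$. Any two members of $N_c$ are neighbors, so
$|W\cap A_j(t(c))|<q$ for all $j\in N_c$. All members of $N_c$ therefore remain
active until the end of round $t(c)$.

Let $\bar p_j(c)$ be the value of $p_j(c)$ at the end of round $t_j$. Every
$j\in N'$ is active at that time, so Lemma~\ref{lem:pledge}(b) gives
\begin{equation}\label{eq:row}
 \sum_{c\in T_j}\bar p_j(c)\ge1\qquad\text{for all }j\in N'.
\end{equation}
Active agents never lower a pledge. Thus, at the end of round $t(c)$, we have
$p_j(c)\ge\bar p_j(c)$ for all $j\in N_c$, and Lemma~\ref{lem:pledge}(a) gives
\begin{equation}\label{eq:col}
 \sum_{j\in N_c}\bar p_j(c)\le\ell\qquad\text{for all }c\in C'.
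\end{equation}
This is strict if $c\notin W$. Such a candidate $c\in C'$ exists, since
$|W\cap T_j|\le|W\cap A_j(t_j)|<q$ for any $j\in N'$. Summing \eqref{eq:row} and
\eqref{eq:col}, we obtain
\[
 |N'|\le\sum_{j\in N'}\sum_{c\in T_j}\bar p_j(c)
 =\sum_{c\in C'}\sum_{j\in N_c}\bar p_j(c)<\ell|C'|,
\]
so $(N',C')$ is not a deviation.
\end{proof}

As a first application, the bound of \citet{CFLM19} extends to every $q$.

\begin{theorem}\label{thm:cardinal}
Given the distances, $q\le k$, and $\ell>\frac n{k+1}$, an outcome in the
$(1+\sqrt2)$-approximate $\ell$-quota $q$-core can be computed in polynomial
time.
\end{theorem}
\begin{proof}
Let $y_1<\dots<y_R$ be the distinct distances between agents and candidates. Run
\EP{} with $A_i(r)=\{c\in C:d(i,c)\le y_r\}$, and suppose that a deviation
$\alpha$-blocks the outcome $W$ for $\alpha=1+\sqrt2$. Define $t_i$ by
$y_{t_i}=\rho_i$. Theorem~\ref{thm:pledge} yields neighbors $i,j$ with
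$d^q(j,W)\le\rho_i$. By \eqref{eq:lip} and \eqref{eq:nbr}, also
$d^q(i,W)\le2\rho_i+\rho_j$. Hence $\alpha\rho_j<\rho_i$ and
$(\alpha-2)\rho_i<\rho_j$, which contradicts $\alpha(\alpha-2)=1$.
\end{proof}

\section{The \texorpdfstring{$q$}{q}-Core Using Only Ordinal Information}

Our main result follows by letting the approval sets grow by rank.

\begin{theorem}\label{thm:main}
Given only the rankings, $q\le k$, and $\ell>\frac n{k+1}$, one can compute in
polynomial time an outcome that satisfies $(\ell,q)$-rank-JR. This outcome is in
the $(2+\sqrt5)$-approximate $\ell$-quota $q$-core for every metric consistent
with the rankings.
\end{theorem}
\begin{proof}
Run \EP{} with $R=m$ and $A_i(r)=\{c\in C:\rank(i,c)\le r\}$. With $t_i=r_i$,
Theorem~\ref{thm:pledge} states that the outcome satisfies $(\ell,q)$-rank-JR.
Now apply Theorem~\ref{thm:axiom}.
\end{proof}

By the lower bound of \citet{KKK24} for $q=1$, no smaller constant works for
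every $q$. We extend that bound to each odd $q$, and obtain a weaker one for
even $q$, using Condorcet cycles with cloned candidates. For an integer $L\ge2$,
define $x_L\in(0,1)$ and $\alpha_L$ by
\begin{equation}\label{eq:alpha}
 x_L^{L-1}(1+x_L)=1\qquad\text{and}\qquad\alpha_L=1+\frac2{x_L}.
\end{equation}
Then $\alpha_2=2+\sqrt5$, $\alpha_3\approx3.65$, $\alpha_4\approx3.44$, and
$\alpha_L$ decreases to $3$.

The profile $G(L,q)$ has $q$ agents and $q$ candidates of each type
$1,\dots,L+1$. An agent of type $i$ ranks the candidate types in the order
$i,i+1,\dots,L+1,1,\dots,i-1$, with an arbitrary order inside each type.

\begin{lemma}\label{lem:gadget}
Let $W$ be a set of fewer than $q(L+1)/L$ candidates of $G(L,q)$. There are a
consistent metric in which all agent--candidate distances lie in $(0,\alpha_L]$,
a set $N'$ of $Lq$ agents, and a set $C'$ of $q$ candidates such that each
$i\in N'$ has fewer than $q$ members of $W$ at distance less than
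$\alpha_L\,d^q(i,C')$.
\end{lemma}
\begin{proof}
Write $x=x_L$ and $\alpha=\alpha_L$, and denote agents and candidates by their
types. By cyclic symmetry, we may assume that $L+1$ is a most frequent type in
$W$. Then $W$ has at most $\frac L{L+1}|W|<q$ members of the types $1,\dots,L$.
For an agent $i$ and a candidate $y$, set
\[
 d(i,y)=\begin{cases}
  x^{i-1}&\text{if }i\le y\le L,\\
  \alpha x^{i-1}&\text{if }i\le L\text{ and }(y<i\text{ or }y=L+1),\\
  \alpha&\text{if }i=L+1.
 \end{cases}
\]
These values are consistent with the rankings. They agree with the shortest-path
metric of the weighted complete bipartite graph, provided that
\begin{equation}\label{eq:quad}
 d(i,y)\le d(i,z)+d(j,z)+d(j,y)
\end{equation}
for all agents $i,j$ and candidates $y,z$. This is clear if $i$ or $j$ has type
$L+1$, so let $i,j\le L$. Since $d(i,z)\ge x^{i-1}$, we only need to treat the
case that $y<i$ or $y=L+1$, where it suffices to show
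\[
 d(j,z)+d(j,y)\ge(\alpha-1)x^{i-1}=2x^{i-2}.
\]
If $j\le y\le L$, then $j\le i-1$, and the left side is at least
$2x^{j-1}\ge2x^{i-2}$. Otherwise it is at least
$(1+\alpha)x^{L-1}=2(1+x)x^{L-2}=2/x\ge2x^{i-2}$. This proves \eqref{eq:quad}.

Let $N'$ consist of the agents of types $1,\dots,L$, and let $C'$ consist of the
candidates of type $L$. Then $d^q(i,C')=x^{i-1}$ for $i\in N'$, and every
candidate at distance less than $\alpha x^{i-1}$ from $i$ has one of the types
$1,\dots,L$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $L\ge2$ be an integer that does not divide $q$, and let $\alpha<\alpha_L$.
No ordinal rule always returns an outcome in the $\alpha$-approximate $q$-core,
for either the Hare or the Droop quota. In particular, the factor in
Theorem~\ref{thm:main} is optimal for every odd $q$.
\end{theorem}
\begin{proof}
Take $L$ disjoint copies of $G(L,q)$, where each agent ranks the candidates of
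their own copy first, and let $k=(L+1)q$. Then $n/k=L$, so both quotas are at
most $L$. As $k/L$ is not an integer, every outcome $W$ has fewer than
$k/L=q(L+1)/L$ members in some copy. Apply Lemma~\ref{lem:gadget} to this copy,
and set all other agent--candidate distances to $\alpha_L$. This is consistent
with the rankings. It also preserves \eqref{eq:quad}, whose right side is at
least $\alpha_L$ whenever a point outside the copy is involved. The pair
$(N',C')$ from the lemma is a deviation that $\alpha$-blocks $W$.
\end{proof}

\section{Plurality Veto and the Case \texorpdfstring{$k=q$}{k = q}}

For $k=q=1$ and the Droop quota, \citet{KP26} showed that proportional outcomes
correspond to $\beta$-plurality points, and that the rule \PV{} of \citet{KK22}
attains the factor $2+\sqrt5$. We show that this rule is optimal whenever $k=q$,
with a factor that improves as $q$ grows.

Following \citet{CSV22}, we treat sets of $q$ candidates as single alternatives.
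An agent can compare two such sets ordinally by comparing their worst members.
Each agent $i$ submits one token, labeled with the set $F_i$ of their top $q$
candidates. The agents then take one turn each, in which they remove a remaining
token whose label they like least. The label of the last token removed is the
outcome.

\begin{theorem}\label{thm:veto}
For $k=q$ and $\ell>\frac n{k+1}$, this rule returns an outcome in the
$\alpha_{q+1}$-approximate $\ell$-quota $q$-core. For the Droop quota, no
ordinal rule guarantees a smaller factor.
\end{theorem}
\begin{proof}
Write $x=x_{q+1}$ and $\alpha=\alpha_{q+1}$, and let $W$ be the outcome. Let
$\pi(j)$ be the agent whose token $j$ removes. Then $\pi$ is a permutation of
$N$. The last token is available at every turn, so
$d^q(j,W)\le d^q(j,F_{\pi(j)})$ for all $j$.

Suppose that $(N',C')$ $\alpha$-blocks $W$. From $|C'|\le n/\ell<q+1$ we get
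$|C'|=q$, so all members of $N'$ are neighbors. If $j,\pi(j)\in N'$, then
\eqref{eq:lip}, \eqref{eq:nbr}, and $d^q(\pi(j),F_{\pi(j)})\le\rho_{\pi(j)}$
give
\begin{equation}\label{eq:veto}
 \alpha\rho_j<d^q(j,W)\le\rho_j+2\rho_{\pi(j)},
 \qquad\text{and hence}\qquad\rho_j<x\rho_{\pi(j)}.
\end{equation}
We have $|N\setminus N'|\le n-q\ell<\frac n{q+1}$. By a union bound, there is an
agent $j$ such that $j,\pi(j),\dots,\pi^q(j)$ all belong to $N'$. Let
$i=\pi^q(j)$. By \eqref{eq:veto}, $\rho_j\le x^q\rho_i$ and
$\rho_{\pi(j)}\le x^{q-1}\rho_i$. This leads to the contradiction
\[
 d^q(i,W)\le d(i,j)+d^q(j,W)\le\rho_i+2\rho_j+2\rho_{\pi(j)}
 \le\bigl(1+2x^{q-1}(1+x)\bigr)\rho_i=\alpha\rho_i.
\]

For the lower bound, take $G(q+1,q)$ with $k=q$. Here $n=q(q+2)$, so the Droop
quota is $q+1$. Lemma~\ref{lem:gadget} applies to every outcome and provides a
deviation that blocks it for every factor below $\alpha_{q+1}$.
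\end{proof}

\section{One Outcome for All \texorpdfstring{$q$}{q}}

The bound $4+\sqrt{13}$ of \citet{KP26} is attained by a single outcome for all
$q$, for example by that of EAR. We improve it in this form as well.

In EAR, every agent starts with a budget of $1$. In round $r=1,\dots,m$, the
supporters of a candidate are the agents who rank it among their top $r$. While
the supporters of some unchosen candidate hold a total budget of at least
$\ell$, one such candidate is chosen and its supporters pay a total of $\ell$
from their budgets, split arbitrarily. At most $k$ candidates are bought, and
the outcome is completed arbitrarily.

The earlier analysis passes to a single set $N_c$ of at least $q\ell$ agents.
Its candidate $c$ may already be a center, and then says nothing about unspent
budgets. We average over the unchosen members of $C'$ instead.

\begin{theorem}\label{thm:ear}
For $\ell>\frac n{k+1}$, every outcome of EAR is in the $5$-approximate
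$\ell$-quota $q$-core for all $q\le k$.
\end{theorem}
\begin{proof}
Fix $q$ and suppose that $(N',C')$ $5$-blocks the outcome $W$. For $g\in N'$,
let $f_g=|T_g\setminus W|$. Since $d^q(g,W)>\rho_g$, we have $f_g\ge1$, and in
particular $C'\setminus W\neq\emptyset$. Let $u_g\ge0$ be $1$ minus the total
that $g$ pays for members of $C'$. Then
\begin{equation}\label{eq:money}
 \sum_{g\in N'}u_g\ge|N'|-\ell|C'\cap W|\ge\ell|C'\setminus W|.
\end{equation}

Fix $c\in C'\setminus W$ with $N_c\ne\emptyset$. Let $i\in N_c$ maximize $r_i$,
and let $j\in N_c$ maximize $\rho_j$. Let $P$ be the set of centers outside $C'$
for which some member of $N_c$ pays a positive amount in rounds $1,\dots,r_i$.
If $h\in N_c$ makes such a payment for $w$, then $\rank(h,w)\le r_i$. So
\eqref{eq:lip} and \eqref{eq:nbr} give
\[
 d(j,w)\le d(j,h)+d^{r_i}(h,C)\le d(j,h)+d(h,i)+\rho_i\le5\rho_j.
\]
For any $g\in N_c$, the $q-f_g$ centers in $T_g\cap W$ lie outside $P$ and are
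within distance $d(j,g)+\rho_g\le3\rho_j$ of $j$. Fewer than $q$ centers are
within distance $5\rho_j$ of $j$, and therefore
\[
 f_g\ge|P|+1\qquad\text{for all }g\in N_c.
\]
At the end of round $r_i$, all members of $N_c$ support the unchosen candidate
$c$, so their remaining budgets sum to less than $\ell$. For $g\in N_c$, the
number $u_g$ is at most the remaining budget of $g$ at that time plus the
payments of $g$ for $P$. Thus $\sum_{g\in N_c}u_g<\ell(|P|+1)$, and hence
$\sum_{g\in N_c}u_g/f_g<\ell$.

The last inequality also holds if $N_c=\emptyset$. Each $g\in N'$ lies in $N_c$
for exactly $f_g$ candidates $c\in C'\setminus W$, so
\[
 \sum_{g\in N'}u_g=\sum_{c\in C'\setminus W}\ \sum_{g\in N_c}\frac{u_g}{f_g}
 <\ell|C'\setminus W|.
\]
This contradicts \eqref{eq:money}.
\end{proof}

Appendix~\ref{app} shows that the factor $5$ is tight for EAR already at $q=2$.
Theorem~\ref{thm:main} therefore does require a different rule.

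\section{Conclusion}

The factors $2+\sqrt5$ for rankings and $1+\sqrt2$ for distances extend from
proportional clustering to the $q$-core for every given $q$. Two gaps remain in
the ordinal setting. For even $q$ and unrestricted $k$, the optimal factor lies
between $\alpha_L$ and $2+\sqrt5$, where $L$ is the smallest positive integer
not dividing $q$. Does it really depend on the divisors of $q$? For a single
outcome serving all $q$, the optimal factor lies between $2+\sqrt5$ and $5$. Can
the lower of these values be attained?

\begin{thebibliography}{99}

\bibitem[Aziz and Lee(2020)]{AL20}
H.~Aziz and B.~E. Lee. The expanding approvals rule: improving proportional
representation and monotonicity. \emph{Social Choice and Welfare}, 54:1--45,
2020.

\bibitem[Brill and Peters(2023)]{BP23}
M.~Brill and J.~Peters. Robust and verifiable proportionality axioms for
multiwinner voting. In \emph{Proceedings of EC}, page 301, 2023.

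\bibitem[Caragiannis et~al.(2022)]{CSV22}
I.~Caragiannis, N.~Shah, and A.~A. Voudouris. The metric distortion of
multiwinner voting. arXiv:2201.13332, 2022.

\bibitem[Chen et~al.(2019)]{CFLM19}
X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala. Proportionally fair clustering. In
\emph{Proceedings of ICML}, pages 1032--1041, 2019.

\bibitem[Cookson et~al.(2026a)]{CDO26a}
B.~Cookson, E.~Deltl, and Y.~Oh. Improved lower bounds for proportionally fair
clustering. arXiv:2606.07285, 2026.

\bibitem[Cookson et~al.(2026b)]{CDO26b}
B.~Cookson, E.~Deltl, and Y.~Oh. Optimally selecting representative agents from
a metric space. arXiv:2608.29097, 2026.

\bibitem[Ebadian and Micha(2025)]{EM25}
S.~Ebadian and E.~Micha. Boosting sortition via proportional representation. In
\emph{Proceedings of AAMAS}, pages 667--675, 2025.

\bibitem[Kalayc{\i} et~al.(2024)]{KKK24}
Y.~H. Kalayc{\i}, D.~Kempe, and V.~Kher. Proportional representation in metric
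spaces and low-distortion committee selection. In \emph{Proceedings of AAAI},
pages 9815--9823, 2024.

\bibitem[Kellerhals and Peters(2024)]{KP24}
L.~Kellerhals and J.~Peters. Proportional fairness in clustering: a social
choice perspective. In \emph{Proceedings of NeurIPS}, pages 111299--111317,
2024.

\bibitem[Kellerhals and Peters(2026)]{KP26}
L.~Kellerhals and J.~Peters. Proportional clustering, the $\beta$-plurality
problem, and metric distortion. \emph{Operations Research Letters}, 67:107460,
2026. Statements and numbering refer to arXiv:2502.10068.

\bibitem[K{\i}z{\i}lkaya and Kempe(2022)]{KK22}
F.~E. K{\i}z{\i}lkaya and D.~Kempe. Plurality Veto: a simple voting rule
achieving optimal metric distortion. In \emph{Proceedings of IJCAI}, pages
349--355, 2022.

\bibitem[Neoh and Teh(2026)]{NT26}
T.~Y. Neoh and N.~Teh. Strengthening proportionality in participatory budgeting
with additive utilities. arXiv:2609.08888, 2026.

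\bibitem[Peters et~al.(2021a)]{PPSS21}
D.~Peters, G.~Pierczy\'nski, N.~Shah, and P.~Skowron. Market-based explanations
of collective decisions. In \emph{Proceedings of AAAI}, 2021.

\bibitem[Peters et~al.(2021b)]{PPS21}
D.~Peters, G.~Pierczy\'nski, and P.~Skowron. Proportional participatory
budgeting with additive utilities. In \emph{Proceedings of NeurIPS}, 2021.

\end{thebibliography}

\appendix

\section{A tight instance for the Expanding Approvals Rule}\label{app}

Outcomes of EAR satisfy rank-PJR \citep{BP23}, so the following instance limits
both the rule and the axiom.

\begin{theorem}
There is an instance with $n=8$, $k=4$, and $\ell=2$ in which the outcome of EAR
is not in the $\alpha$-approximate $\ell$-quota $2$-core for any $\alpha<5$.
\end{theorem}
\begin{proof}
The metric is given by a weighted graph. There are two candidates $c,c'$ and,
for each $t\in\{1,2,3,4\}$, two agents $a_t,e_t$ and a candidate $w_t$. Agent
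$a_t$ has edges of length $1$ to $c$, to $c'$, and to $3(t-1)$ private
candidates, as well as an edge of length $3$ to $w_t$. Agent $e_t$ is located at
$w_t$, together with $3t-1$ private candidates. We break ties so that $a_t$
ranks their private candidates first, followed by $c$, $c'$, and $w_t$. Thus
$\rank(a_t,w_t)=3t$. Agent $e_t$ ranks $w_t$ first, followed by their private
candidates.

We show by induction on $t$ that the only purchase in rounds $3t-2$, $3t-1$, and
$3t$ is that of $w_t$ by $a_t$ and $e_t$. Before these rounds, the agents with a
positive budget are $a_s$ and $e_s$ for $s\ge t$. Up to round $3t$, each $a_s$
with $s>t$ supports only private candidates, and each $e_s$ with $s\ge t$
supports only $w_s$ and private candidates. Hence $w_t$ is the only candidate to
gain two supporters with a positive budget. It is bought in round $3t$, which
exhausts both budgets.

The outcome is therefore $W=\{w_1,w_2,w_3,w_4\}$. Since $d(a_t,w_s)=5$ for
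$s\ne t$, each of the $2\ell$ agents $a_t$ has $d^2(a_t,W)=5$ and
$d^2(a_t,\{c,c'\})=1$.
\end{proof}

\end{document}
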